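\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbf P}

\begin{document}

\title{The exact law of the number of ``short'' oscillations in the relay model of a single neuron with random initial zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many short oscillations a neuron described by the relay generalized Hutchinson equation makes before it reaches its stable cycle. In logarithmic variables, the initial function vanishes at the initial moment and changes sign at $2n$ independent, uniformly distributed points. We prove that the numbers of zeros per delay interval, recorded at successive zeros of the solution, have exactly the same joint law as for a random walk with delay $2n+1$. They are therefore governed by a finite Markov chain. For fixed $n$, the probability of at least $k$ short oscillations is asymptotic to $C_nk^{n-1}T_0^{-k}$, where $T_0$ is the period of the stable cycle and $C_n$ is explicit. As $n\to\infty$, the number of short oscillations has a geometric limit law if the relay is asymmetric. If the relay is symmetric, this number is of order $\sqrt n$, but the duration of the transient converges in law to a finite random variable.
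\end{abstract}

\section{Introduction}

One phenomenological model of a neuron with membrane potential $u>0$ is the generalized Hutchinson equation \cite{KMR}
$$\dot u=\lambda f(u(t-1))u,\qquad f(0)=1,\quad f(+\infty)=-a,\quad a,\lambda>0.$$
In its relay version, $f$ equals $1$ for $u\le1$ and $-a$ for $u>1$. For $x=\lambda^{-1}\ln u$ this gives
\begin{equation}\label{eq}
\dot x=R(x(t-1)),\qquad
R(x)=\begin{cases}1,&x\le0,\\-a,&x>0.\end{cases}
\end{equation}
Throughout the paper,
$$p=\frac a{a+1},\qquad q=\frac1{a+1},\qquad T_0=\frac1p+\frac1q=\frac1{pq}.$$

Equation \eqref{eq} has a stable cycle $x_0$ of period $T_0$. Preobrazhenskaia and Preobrazhenskii \cite{PP} examined initial functions that vanish at $0$ and have two zeros in $(-1,0)$. One position of these zeros gives a cycle with a ``short'' period and multipliers $1,\pm i\sqrt{T_0}$. All other positions lead to $x_0$ in finite time.

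The qualitative picture is also known for more zeros. After scaling, \eqref{eq} is one of the relay systems of Fridman, Fridman and Shustin \cite{FFS}; for $a=1$ see also \cite[Ch.~XVI]{DGVW}. The number of zeros per delay interval does not increase. Each even value of this number corresponds to a cycle, and only the slowest cycle is stable. Shustin \cite{Sh} and Akian and Bliman \cite{AB} estimated the time in which an infinite frequency becomes finite. The basin of the slow cycle is open and dense in related relay and smooth monotone equations; see \cite[Remark~3.3]{MTW} and the references there.

These results do not say how many short oscillations a typical solution makes. The multipliers in \cite{PP} suggest that there may be an exact answer. Their product is $T_0$, so the return map stretches area by a factor equal to the period of the \emph{other} cycle. We therefore consider the initial functions
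\begin{equation}\label{init}
\begin{gathered}
\varphi\in C[-1,0],\quad \varphi(-1)<0,\quad\varphi(0)=0,\\
\varphi\text{ has exactly $2n$ zeros in $(-1,0)$ and changes sign at each},
\end{gathered}
\end{equation}
where $n\ge1$. For $t\ge0$ the solution depends only on these zeros. \emph{In all the theorems below, the $2n$ zeros are independent and uniformly distributed on $(-1,0)$.}

Let $0=z_0<z_1<\dots$ be the zeros of the solution on $[0,\infty)$. A half-wave $(z_k,z_{k+1})$ is called \emph{short} if its length is less than $1$. Let $K$ be the number of short half-waves; they precede all the others. We call $\nu=\lfloor K/2\rfloor$ the \emph{number of short oscillations} and $S=z_K$ the \emph{duration of the transient}. From $z_{K+1}$ on, the solution is a shift of $x_0$. Our question is how $\nu$ and $S$ are distributed.

The evolution of probability densities under a delay equation is an open problem in general, and it is usually studied through approximations \cite{LMTT}. Here one discretization turns out to be exact. Write \eqref{eq} as $\dot x/(a+1)=\mathbf 1\{x(t-1)\le0\}-p$, make time discrete, and replace the constant $p$ by a coin toss:
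\begin{equation}\label{walk}
Y_i-Y_{i-1}=\mathbf 1\{Y_{i-M}\le0\}-\varepsilon_i,\qquad i\ge1,\quad M=2n+1.
\end{equation}
The $\varepsilon_i$ are independent, with $\PP(\varepsilon_i=1)=p$ and $\PP(\varepsilon_i=0)=q$. This is a delayed random walk of the kind introduced by Ohira and Milton \cite{OM}. We show that the noisy system \eqref{walk} with a fixed history loses its sign changes according to the same law as the noiseless system \eqref{eq} with a random history. To our knowledge, neither this identity nor the laws derived from it have appeared before.

The identity is an intertwining relation in the sense of Rogers and Pitman \cite{RP}. Its proof compares gamma variables by merging two Poisson processes. This device is familiar from the gladiator game \cite{KLN} and from the reduction of fluid queues to discrete ones \cite{Ram}.

The paper is arranged as follows. Section~\ref{s2} describes the return map and its cycles. Section~\ref{s3} proves the identity (Theorem~\ref{t1}). In Section~\ref{s4}, $n$ is fixed, and we find the tails of $\nu$ and $S$ (Theorems~\ref{t2} and~\ref{t3}). In Section~\ref{s5}, $n$ tends to infinity, first for $a\ne1$ (Theorem~\ref{t4}) and then for $a=1$ (Theorem~\ref{t5}).

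\section{Solutions of equation \eqref{eq} with an initial function having $2n$ zeros}\label{s2}

This section is deterministic. Its qualitative content is known \cite{FFS}, but we need explicit formulas. Let
$$\Delta_m=\{\ell\in(0,\infty)^{2m+1}:\ \ell_1+\dots+\ell_{2m+1}=1\},\qquad m\ge0,$$
with the measure $d\ell_1\cdots d\ell_{2m}$. The set $\Delta_0$ is a single point.

Suppose that $x(z_k-1)\ne0$ and that $x$ has $2m_k$ zeros in $(z_k-1,z_k)$, all of them sign changes. They cut this interval into pieces. The lengths of the pieces, from left to right, form the \emph{state} $\ell^{(k)}\in\Delta_{m_k}$.

Let $r\in\{p,q\}$ and $s=1-r$. For $\ell\in\Delta_m$ put
$$U_j=\ell_1+\ell_3+\dots+\ell_{2j-1},\qquad V_j=\ell_2+\ell_4+\dots+\ell_{2j},$$
with $V_0=0$ and $V_{m+1}=\infty$. Let $J$ be the least $j\ge1$ with $U_j/r\le V_j/s$. If equality holds at $j=J$, we speak of a \emph{tie}. Otherwise we set $L=U_J/r$ and
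\begin{equation}\label{Pi}
\Pi_r\ell=\begin{cases}(V_J-sL,\ \ell_{2J+1},\dots,\ell_{2m+1},\ L),&J\le m,\\ (1),&J=m+1.\end{cases}
\end{equation}

\begin{proposition}\label{p1}
Let $r=p$ for even $k$ and $r=q$ for odd $k$. If $\ell^{(k)}$ has no tie, then
$$z_{k+1}-z_k=L,\qquad \ell^{(k+1)}=\Pi_r\ell^{(k)},\qquad m_{k+1}=m_k+1-J.$$
Moreover, $L<1$ if $m_{k+1}\ge1$, and $L>1$ if $m_{k+1}=0$.
\end{proposition}

\begin{proof}
Let $k$ be even, so that the half-wave is positive. While it lasts, the solution has slope $1$ for a time $\ell_1$, slope $-a$ for a time $\ell_2$, and so on. After $z_k+1$ it has slope $-a$. The local minima of this broken line are $U_j-aV_j=p(U_j/p-V_j/q)$. Hence it first reaches zero on its $J$th descent, after a time $U_J+U_J/a=L$.

If $J\le m$, then $L<U_J+V_J<1$. The new state is obtained by deleting a length $L$ on the left and appending a piece of length $L$ on the right. Since $U_J+V_J-L=V_J-sL$, this is \eqref{Pi}. If $J=m+1$, then $U_{m+1}/a>V_m$, so $L>U_{m+1}+V_m=1$.

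For odd $k$, consider $-x/a$. It solves \eqref{eq} with $1/a$ in place of $a$, which interchanges $p$ and $q$.
\end{proof}

Thus, in the absence of ties, $m_k$ does not increase, and $K\ge k$ if and only if $m_k\ge1$.

For $m\ge1$, the branch $J=1$ of $\Pi_r$ maps its domain onto the whole of $\Delta_m$. Its inverse is
$$\psi_r\ell=(r\ell_{2m+1},\ \ell_1+s\ell_{2m+1},\ \ell_2,\dots,\ell_{2m}).$$
This linear map preserves the sum of the coordinates and has $|\det\psi_r|=r$. So it multiplies volume in $\Delta_m$ by $r$. Put $\Psi_m=\psi_p\psi_q$. At a zero with even index, the states that keep all $2m$ zeros for $d$ further oscillations form the set $\Psi_m^d(\Delta_m)$.

\begin{proposition}\label{p2}
For $m\ge1$ the map $\Psi_m$ multiplies volume by $1/T_0$. Its iterates converge, uniformly and exponentially fast, to
$$\omega_m=\theta_m\,(pq,q,p,\dots,q,p),\qquad \theta_m=\frac{T_0}{mT_0+1}.$$
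This point gives a cycle $x_m$ of period $\theta_m$. Its nontrivial multipliers, that is, the eigenvalues of $\Psi_m^{-1}$ on the hyperplane $\sum\ell_i=0$, are the roots of
\begin{equation}\label{char}
\mu^{2m}+T_0(1+\mu+\dots+\mu^{m-1})=0.
\end{equation}
\end{proposition}

\begin{proof}
The volume factor is $pq$. Explicitly,
$$\Psi_m\ell=(p\ell_{2m},\ q\ell_{2m}+q\ell_{2m+1},\ \ell_1+p\ell_{2m+1},\ \ell_2,\dots,\ell_{2m-1}),$$
and $\omega_m$ is a fixed point. The period is the sum of its last two coordinates.

The matrices $\psi_p$ and $\psi_q$ are column stochastic. They have the same strongly connected graph, with cycles of lengths $2m$ and $2m+1$. Hence $\Psi_m$ is primitive, and the convergence follows from the Perron--Frobenius theorem.

Eliminating all coordinates except $\ell_2,\ell_3$ from $\ell=\mu\Psi_m\ell$ leaves
$$\ell_2=q\mu^m(\ell_2+\ell_3),\qquad \ell_3=p\mu^m(\mu\ell_2+\ell_3).$$
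The determinant $(1-q\mu^m)(1-p\mu^m)-pq\mu^{2m+1}$ equals $pq(1-\mu)$ times the left-hand side of \eqref{char}.
\end{proof}

The cycle $x_1$ is the short cycle of \cite{PP}.

\section{Equation \eqref{eq} with random zeros and the delayed random walk}\label{s3}

Start the walk \eqref{walk} from the alternating history: for $-M\le i\le0$, let $Y_i=1$ if $i$ is even and $Y_i=0$ if $i$ is odd. Call $i$ a \emph{crossing} if $\{Y_{i-1},Y_i\}=\{0,1\}$, and let $0=\zeta_0<\zeta_1<\dots$ be the nonnegative crossings. The crossings cut $[\zeta_k-M,\zeta_k]$ into pieces. Their lengths form a composition $\alpha^{(k)}$ of $M$, that is, a sequence of positive integers with sum $M$. Write the number of its parts as $2\hat m_k+1$. In particular, $\alpha^{(0)}=(1,\dots,1)$.

For any composition $\alpha=(\alpha_1,\dots,\alpha_{2m+1})$, put
$$A_j=\alpha_1+\alpha_3+\dots+\alpha_{2j-1},\qquad B_j=\alpha_2+\alpha_4+\dots+\alpha_{2j},$$
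with $B_0=0$ and $B_{m+1}=\infty$. Perform independent trials with success probability $r$. Let $F_j$ be the number of failures before the $A_j$th success, and let $\hat J$ be the least $j\ge1$ with $F_j<B_j$. Denote by $Q_r(\alpha,\cdot)$ the law of the composition
\begin{equation}\label{Q}
\beta=\begin{cases}(B_{\hat J}-F_{\hat J},\ \alpha_{2\hat J+1},\dots,\alpha_{2m+1},\ A_{\hat J}+F_{\hat J}),&\hat J\le m,\\ (\alpha_1+\dots+\alpha_{2m+1}),&\hat J=m+1.\end{cases}
\end{equation}

Finally, let $D_\alpha$ be the Dirichlet law on $\Delta_m$, with density proportional to $\prod\ell_i^{\alpha_i-1}$. It is the law of a vector of independent gamma variables of shapes $\alpha_i$ and scale $1$, divided by their sum. Our initial state is uniform on $\Delta_n$, so its law is $D_{\alpha^{(0)}}$.

\begin{theorem}\label{t1}
Let $a>0$ and $n\ge1$. Almost surely no tie occurs, and the sequences $(m_k)_{k\ge0}$ and $(\hat m_k)_{k\ge0}$ have the same law. The compositions $\alpha^{(k)}$ form a finite Markov chain whose transition matrices are alternately $Q_p$ and $Q_q$. For all $j_1,\dots,j_k$ and every Borel set $E\subset\Delta_{j_k}$,
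\begin{multline}\label{main}
\PP(m_1=j_1,\dots,m_k=j_k,\ \ell^{(k)}\in E)\\
=\sum_\beta\PP(\hat m_1=j_1,\dots,\hat m_k=j_k,\ \alpha^{(k)}=\beta)\,D_\beta(E).
\end{multline}
\end{theorem}

\begin{proof}
\emph{Step 1: the walk follows rule \eqref{Q}.} Let $k$ be even, and suppose inductively that $\alpha=\alpha^{(k)}$ has $2m+1$ parts. Shift time so that $\zeta_k=0$. Then $Y_{-1}=0$, $Y_0=1$, and the later $\varepsilon_i$ are independent of the past. Call $\varepsilon_i=1$ a success.

The sequence $Y_{-M},\dots,Y_{-1}$ consists of alternating runs of nonpositive and positive values, of lengths $\alpha_1,\dots,\alpha_{2m+1}$. Since $Y_{-M}\le0$, summing \eqref{walk} gives
$$Y_i=\#\{l:\ -M\le l\le i-M,\ Y_l\le0\}-(\varepsilon_1+\dots+\varepsilon_i).$$
A downward step at time $i$ requires $Y_{i-M}>0$. Up to and including the next crossing, this means that $A_j+B_{j-1}\le i<A_j+B_j$ for some $j\le m+1$. The first term above then equals $A_j$. So the walk steps down to $0$ exactly when such an $i$ is the time $A_j+F_j$ of the $A_j$th success.

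The next crossing is therefore $A_j+F_j$ for the least $j$ with $B_{j-1}\le F_j<B_j$. Since $F_j$ is nondecreasing, this $j$ is $\hat J$. Moving the interval of length $M$ to the new crossing gives \eqref{Q} with $r=p$. For odd $k$, apply this argument to $1-Y$, which satisfies \eqref{walk} with $1-\varepsilon_i$ in place of $\varepsilon_i$.

\emph{Step 2: the equation follows the same rule.} We claim that, for every composition $\alpha$ with an odd number of parts, the image of $D_\alpha$ under $\Pi_r$ is
\begin{equation}\label{inter}
(\Pi_r)_*D_\alpha=\sum_\beta Q_r(\alpha,\beta)D_\beta.
\end{equation}
Take a Poisson process of rate $1$ on $(0,\infty)$. Mark its points independently as successes, with probability $r$, or failures. The successes $\sigma_1<\sigma_2<\dots$ and the failures $\tau_1<\tau_2<\dots$ are independent Poisson processes of rates $r$ and $s$. Define a vector $\ell$ by
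$$U_j=r\sigma_{A_j}\quad(j\le m+1),\qquad V_j=s\tau_{B_j}\quad(j\le m).$$
Its coordinates are independent gamma variables of shapes $\alpha_i$. The index $J$ is unchanged by scaling $\ell$, and the first line of \eqref{Pi} is linear and preserves the sum. We may therefore apply it first and normalize afterwards.

Ties have probability zero, and
$$U_j/r<V_j/s\iff\sigma_{A_j}<\tau_{B_j}\iff F_j<B_j.$$
Hence $J=\hat J$. If $J=m+1$, both rules give the single point of $\Delta_0$.

Otherwise, condition on the marks up to the stopping time $\iota=A_J+F_J$. They determine $J$ and $\beta$. The variable $L=\sigma_{A_J}$ is the $\iota$th point of the whole process. Positions are independent of marks, so $L$ is gamma of shape $A_J+F_J$. The points after $L$, seen from $L$, form a marked Poisson process independent of $L$. In this process,
$$V_J-sL=s(\tau_{B_J}-L)$$
is $s$ times the waiting time for $B_J-F_J$ failures. The coordinates $\ell_{2J+2},\ell_{2J+4},\dots$ are obtained in the same way from the subsequent failures, and $\ell_{2J+1},\ell_{2J+3},\dots$ from the successes. Thus the coordinates in \eqref{Pi} are conditionally independent gamma variables whose shapes are listed in \eqref{Q}. This proves \eqref{inter}.

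\emph{Step 3.} The law $D_\beta$ is carried by the simplex that corresponds to the number of parts of $\beta$. So \eqref{inter} can be restricted to each simplex, and \eqref{main} follows by induction on $k$, together with the absence of ties. Taking $E=\Delta_{j_k}$ gives the equality of the laws.
\end{proof}

The law of $K$ is thus that of the absorption time of an explicit finite chain, less one. For instance, for $a=1$ and $n=2$ the probabilities of $K\ge1$, $K\ge2$ and $K\ge3$ are $5/8$, $3/8$ and $31/128$. The theorem does not identify the times $z_k$ with $\zeta_k/M$, so the duration $S$ will need separate arguments.

\section{Long transients of equation \eqref{eq} with a fixed number of initial zeros}\label{s4}

In this section, constants may depend on $a$ and $n$.

\begin{theorem}\label{t2}
Fix $a>0$ and $n\ge1$.
\begin{enumerate}
\item[(i)] For every $k\ge0$, $\PP(m_{2k}=n)=T_0^{-k}$. In particular, $\PP(\nu\ge k)=T_0^{-k}$ if $n=1$.
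\item[(ii)] The function $\sum_k\PP(\nu\ge k)w^k$ is rational. Each pole has the form $T_0\mu_1\cdots\mu_d$, where the $\mu_i$ are roots of \eqref{char}, not necessarily distinct, for one $m\in\{1,\dots,n\}$, and $0\le d\le2(n-m)$.
\item[(iii)] As $k\to\infty$, $\PP(\nu\ge k)=C_nk^{n-1}T_0^{-k}(1+O(1/k))$, where
$$C_n=\frac{(2n)!}{2^n(n-1)!}\prod_{m=1}^{n-1}\frac{T_0-2}{(mT_0+1)^2}.$$
\item[(iv)] Let $h_m=\#\{0\le i\le k:\ m_{2i}=m\}$. Given $\nu\ge k$, the law of $(h_1,\dots,h_n)$ is within $O(1/k)$, in total variation, of the uniform law on the compositions of $k+1$ into $n$ parts.
\end{enumerate}
\end{theorem}

\begin{proof}
The event in (i) is $\ell^{(0)}\in\Psi_n^k(\Delta_n)$, so (i) follows from Proposition~\ref{p2}. This also proves the other statements for $n=1$.

Let $\mathcal P_m$ be the space of polynomials of degree at most $2(n-m)$ on $\Delta_m$. The densities of $D_\alpha$, where $\alpha$ runs over the compositions of $M$ into $2m+1$ parts, form its Bernstein basis. Let $\mathcal L$ transport densities by $\Pi_q\Pi_p$ and discard the mass that reaches $\Delta_0$. By \eqref{inter}, $\mathcal L$ acts on the finite-dimensional space $\mathcal P_1\oplus\dots\oplus\mathcal P_n$. We have
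$$\PP(\nu\ge k)=\int\mathcal L^kf_0,$$
where $f_0=(2n)!$ on $\Delta_n$ and $f_0=0$ on the other simplices.

Put $\mathcal N=T_0\mathcal L$, with blocks $\mathcal N_{m,m'}:\mathcal P_{m'}\to\mathcal P_m$. These vanish for $m>m'$. A half-wave in which no zeros are lost takes $f$ to $r\,f\circ\psi_r$, so
$$\mathcal N_{m,m}f=f\circ\Psi_m.$$
Choose complex coordinates centred at $\omega_m$ in which $\Psi_m$ is triangular. Then $\mathcal N_{m,m}$ is triangular on the monomials. Its eigenvalues are the products of at most $2(n-m)$ reciprocals of roots of \eqref{char}. The function in (ii) is $\int(1-w\mathcal L)^{-1}f_0$, and (ii) follows.

All norms on $\mathcal P_m$ are equivalent, so Proposition~\ref{p2} gives $\rho\in(0,1)$ such that
\begin{equation}\label{diag}
\|\mathcal N_{m,m}^hf-f(\omega_m)\mathbf 1\|\le C\rho^h\|f\|,\qquad f\in\mathcal P_m,\quad h\ge0.
\end{equation}

Next we compute $\mathcal N_{m,m+1}\mathbf 1$. For the composition consisting of $2m+3$ ones, $\hat J=2$ occurs exactly when the trials begin with failure, success, success. This has probability $r^2s$, and the result is $(1,\dots,1,3)$. The two Dirichlet densities are $(2m+2)!$ and $(2m+2)!\,\ell_{2m+1}^2/2$. By \eqref{inter}, the density $1$ on $\Delta_{m+1}$ therefore contributes $r^2s\,\ell_{2m+1}^2/2$ on $\Delta_m$. The loss can occur in either half-wave of an oscillation, and the last coordinate of $\psi_q\ell$ is $\ell_{2m}$. Hence
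$$\mathcal N_{m,m+1}\mathbf 1=T_0\Big(q\cdot\frac{p^2q}2\ell_{2m}^2+p\cdot\frac{q^2p}2\ell_{2m+1}^2\Big)=\frac{pq}2(\ell_{2m}^2+\ell_{2m+1}^2).$$
Its value at $\omega_m$ is
$$c_m=\frac{pq(p^2+q^2)\theta_m^2}2=\frac{T_0-2}{2(mT_0+1)^2}>0.$$

On the event $\nu\ge k$, the vector $h=(h_1,\dots,h_n)$ determines the nonincreasing sequence $m_0,m_2,\dots,m_{2k}$. The probability $P(h)$ of this sequence is $T_0^{-k}$ times the integral of the corresponding product of blocks applied to $f_0$. The product contains at most $n-1$ off-diagonal blocks, so \eqref{diag} gives
\begin{equation}\label{bound}
P(h)\le CT_0^{-(h_1+\dots+h_n)}.
\end{equation}
If all $h_m$ are positive, repeated use of \eqref{diag} gives
\begin{align*}
T_0^kP(h)&=\int_{\Delta_1}\mathcal N_{1,1}^{h_1-1}\mathcal N_{1,2}\,\mathcal N_{2,2}^{h_2-1}\cdots\mathcal N_{n-1,n}\,\mathcal N_{n,n}^{h_n-1}f_0\\
&=\frac{(2n)!}2\,c_1\cdots c_{n-1}+O(\rho^{h_1}+\dots+\rho^{h_n}),
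\end{align*}
since $\Delta_1$ has area $1/2$. Let $n\ge2$. There are $\binom k{n-1}$ such vectors, and their error terms add up to $O(k^{n-2})$. There are $O(k^{n-2})$ vectors with a zero coordinate, and \eqref{bound} applies to them. This proves (iii) and (iv).
\end{proof}

In particular, $\nu$ is finite almost surely. A state that keeps its $2m$ zeros for $d$ further oscillations is within $O(\rho^d)$ of $\omega_m$. So by (iv), a transient with many oscillations typically follows each of the cycles $x_n,x_{n-1},\dots,x_1$ in turn, for comparable numbers of oscillations. A transient that is long in \emph{time} behaves differently: it spends almost all its time near $x_1$.

\begin{theorem}\label{t3}
Fix $a>0$ and $n\ge1$, and let $H_m=\#\{i\ge0:\ m_{2i}=m\}$. There are $c,C>0$ such that, for all $t,j\ge0$,
$$cT_0^{-t/\theta_1}\le\PP(S>t)\le CT_0^{-t/\theta_1},\qquad
\PP(H_2+\dots+H_n\ge j\mid S>t)\le Ce^{-cj}.$$
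\end{theorem}

\begin{proof}
Suppose that $m_{2i}=m_{2i+2d}=m\ge1$ with $d\ge1$. Then $z_{2i+2}-z_{2i}$ is the sum of the last two coordinates of $\ell^{(2i+2)}\in\Psi_m^{d-1}(\Delta_m)$, so it equals $\theta_m+O(\rho^d)$. Also, no half-wave is longer than $T_0$. Summing over the oscillations, we get
\begin{equation}\label{time}
\Big|S-\sum_{m=1}^n\theta_mH_m\Big|\le C.
\end{equation}
The probability that $(H_1,\dots,H_n)=h$ is at most $P(h)$. Sum \eqref{bound} over the values of $h_1$ allowed by \eqref{time} and $S>t$. This gives
$$\PP(S>t,\ H_2=h_2,\dots,H_n=h_n)\le CT_0^{-t/\theta_1}\prod_{m=2}^nT_0^{-(1-\theta_m/\theta_1)h_m}.$$
Since $\theta_m<\theta_1$ for $m\ge2$, the upper bound follows. The conditional estimate also follows once the lower bound is proved.

In the chain, $n-1$ failures followed by $n$ successes lead from $\alpha^{(0)}$ to $(1,1,2n-1)$. A success at the next step leads to $(1,2n-1,1)$. Hence the component $f$ of $\mathcal Lf_0$ on $\Delta_1$ is strictly positive there. By \eqref{diag},
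$$\PP(H_1>h)\ge T_0^{-h}\int_{\Delta_1}f\circ\Psi_1^h\ge cT_0^{-h}.$$
Together with \eqref{time}, this gives the lower bound.
\end{proof}

\section{Transients of equation \eqref{eq} with a large number of initial zeros}\label{s5}

Now $a$ is fixed and $n\to\infty$. The sign $\Rightarrow$ denotes convergence in law. Write the initial state as $(E_1,\dots,E_M)/\Gamma$, where the $E_i$ are independent standard exponential variables and $\Gamma=E_1+\dots+E_M$. Then
\begin{equation}\label{zig}
x(t)=y(\Gamma t)/\Gamma,\qquad 0\le t\le1,
\end{equation}
where $y$ is the broken line that starts at $0$ and has slopes $1,-a,1,\dots$ for times $E_1,E_2,E_3,\dots$.

We will apply Steps 1 and 2 of the proof of Theorem~\ref{t1} to the infinite sequence $\alpha=(1,1,\dots)$. Here $A_j=B_j=j$. If $\hat J$ is finite, then $F_{\hat J}=\hat J-1$, and $\iota=2\hat J-1$ is the first time at which successes outnumber failures. This happens with probability $\min(1,r/s)$, and the unused part of the sequence is again $(1,1,\dots)$.

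\begin{theorem}\label{t4}
Let $a\ne1$. As $n\to\infty$, $S\Rightarrow0$ and $\PP(\nu\ge k)\to\min(a,1/a)^k$ for every $k\ge0$.
\end{theorem}

\begin{proof}
For $0\le i\le M$, the walk $Y_i$ coincides with $X_i=1+\lfloor i/2\rfloor-\varepsilon_1-\dots-\varepsilon_i$, which does not depend on $n$. Almost surely $X_i/i\to1/2-p\ne0$. So $X$ has a finite number $K_\infty$ of positive crossings, and by the preceding remark
$$\PP(K_\infty\ge2k)=\big(\min(1,a)\min(1,1/a)\big)^k=\min(a,1/a)^k.$$
Let $\zeta$ be the last of these crossings, or $0$ if there are none. For large $M$ we have $M>\zeta$ and $|X_M|>\zeta+1$. Then $Y$ has no crossing in $(\zeta,\zeta+M]$, so $\max\{k:\hat m_k\ge1\}=K_\infty$. Theorem~\ref{t1} now gives $K\Rightarrow K_\infty$.

By \eqref{zig} and the law of large numbers, $x(t)\to(1-a)t/2$ uniformly on $[0,1]$. The slopes of $x$ are bounded. Hence, for each small $\delta>0$ and all large $n$, $x$ has no zero on $[\delta,1+\delta]$, and $S<\delta$.
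\end{proof}

For $a=1$ the limit involves a standard Brownian motion $W$. Put
$$I(t)=\int_0^tR(W(v))\,dv.$$
Let $\xi$ equal $I$ on $[0,1]$ and solve \eqref{eq} for $t>1$. We must exclude the possibility that $\xi$ lands on one of the unstable cycles. To do so, we vary the delay and use the fact that the slopes are $\pm1$.

\begin{proposition}\label{p3}
Let $a=1$. Almost surely:
\begin{enumerate}
\item[(a)] the positive zeros of $\xi$ accumulate at $0$ and at no other finite point;
\item[(b)] $W(z)\ne0$ at each zero $z\in(0,1)$ of $\xi$, and no two zeros of $\xi$ in $[0,\infty)$ differ by $1$;
\item[(c)] some two consecutive zeros of $\xi$ differ by more than $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\delta>0$, and let $g$ be the last zero of $W$ before $\delta$. We use two classical facts \cite{RY}. Given $g$ and the path after $g$, the path on $[0,g]$ is a Brownian bridge. The time that a bridge spends above zero is uniformly distributed. So $I(g)$ is conditionally uniform on $[-g,g]$. The set
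$$\{I(t)-I(g):\ t\ge g,\ W(t)=0\}$$
is determined by the conditioning and has measure zero, being a Lipschitz image of a null set. Almost surely it does not contain $-I(g)$.

Letting $\delta\to0$, we see that $I$ and $W$ have no common positive zero. Hence $I$ is affine near each positive zero, and these zeros are isolated. By symmetry and Blumenthal's zero--one law, $I$ takes both signs arbitrarily close to $0$.

Fix such a path. Let $G$ be the vector space over $\mathbb Q$ spanned by the following numbers: the left endpoints $g$ of the excursion intervals of $W$, the values $I(g)$, the zeros $z$ of $I$, and the integrals $\int_0^zR(I(v))\,dv$. The set $G$ is countable. So almost every $b>0$ satisfies $b\notin G$ and $W(b)\ne0$. Fix such a $b$ and put
$$\Lambda=G+2b\mathbb Z.$$
For rational $c$, we have $cb\in\Lambda$ only if $c$ is an even integer. In particular, $0\notin b+\Lambda$.

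Let $\xi_b$ equal $I$ on $[0,b]$ and solve $\dot\xi_b=R(\xi_b(t-b))$ for $t>b$. If $g$ begins the excursion of $W$ that contains $b$, then
$$\xi_b(b)=I(g)\pm(b-g)\in b+\Lambda.$$
So $\xi_b$ has no zeros near $b$. By the method of steps, it has finitely many zeros in each bounded part of $[b,\infty)$. We claim that every zero $z$ of $\xi_b$ satisfies
\begin{equation}\label{arith}
z\in\Lambda,\qquad \xi_b(z+b)\in b+\Lambda.
\end{equation}
For $z<b$ this follows from the definition of $G$. For $z>b$ we use induction. Let $z'$ be the greatest zero less than $z-b$, and $z''$ the greatest zero less than $z$. The function $\xi_b$ is affine with slope $\pm1$ on $[z'+b,z]$ and on $[z''+b,z+b]$. Therefore
$$z=z'+b\pm\xi_b(z'+b)\in\Lambda,\qquad \xi_b(z+b)=\xi_b(z''+b)\pm(z-z'')\in b+\Lambda.$$

By \eqref{arith}, no two zeros differ by $b$. So all positive zeros are sign changes, and no tie occurs. After scaling by $b$, Proposition~\ref{p1} applies from the first zero greater than $b$ onward. The numbers $m_k$ are eventually equal to some $m$. Suppose that $m\ge1$. Then the state at a late upward zero lies in $\bigcap_d\Psi_m^d(\Delta_m)=\{\omega_m\}$. Two zeros then differ by $\theta_mb$, so $\theta_mb\in\Lambda$. This is impossible, because $\theta_m=4/(4m+1)$ is rational and is not an even integer. Hence $m=0$.

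We have shown that, almost surely, (a)--(c) hold for almost every $b$, with the delay $b$ in place of $1$. By Brownian scaling, their probability does not depend on $b$. By Fubini's theorem it equals $1$.
\end{proof}

Let $z^*\in(0,\infty)$ be the left endpoint of the first interval longer than $1$ between consecutive zeros of $\xi$.

\begin{theorem}\label{t5}
Let $a=1$, and let $\eta$ be a standard normal variable. As $n\to\infty$,
$$S\Rightarrow1+z^*,\qquad \nu\big/\sqrt{n/2}\Rightarrow|\eta|.$$
\end{theorem}

\begin{proof}
The variables $E_{2i-1}-E_{2i}$ have mean $0$ and variance $2$. By \eqref{zig}, Donsker's theorem and the law of large numbers, $\sqrt M\,x\Rightarrow W$ in $C[0,1]$. By Skorokhod's theorem we may assume that the convergence is almost sure.

Then $x(1)\to0$, and $R(x(t))\to R(W(t))$ for almost all $t\in[0,1]$. So $x(1+t)\to\xi(t)$ uniformly on $[0,1]$. The zero set of $\xi$ is countable, so the same argument extends the convergence, step by step, to every bounded interval.

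Let $z>0$ be a zero of $\xi$. By (b), for large $n$ the function $x$ has constant sign in a fixed neighbourhood of $z$. So $x$ is affine in a fixed neighbourhood of $1+z$. It has exactly one zero there, and this zero tends to $1+z$. Outside these neighbourhoods, $x$ has no zeros on a given compact subset of $(1,\infty)$ once $n$ is large.

The half-wave of $\xi$ that ends at $z^*$ is shorter than $1$, and the next one is longer than $1$. For large $n$ the same holds for the corresponding half-waves of $x$. Short half-waves precede all others, so $S\to1+z^*$. It also follows that, for fixed $\delta>0$, the number $N_n(\delta)$ of zeros of $x$ in $(1+\delta,S]$ is almost surely bounded in $n$.

For $0<\delta\le1$, let $Z_n(\delta)$ be the number of zeros of $x$ in $(0,\delta]$. By the remark before Theorem~\ref{t4}, the lengths of the half-waves of $y$ are independent and identically distributed. Each is gamma with a random shape $\iota$, the first passage time of a simple symmetric walk to $1$. Their Laplace transform is
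$$\mathbf E(1+w)^{-\iota}=1+w-\sqrt{w^2+2w}=1-\sqrt{2w}+O(w),\qquad w\downarrow0.$$
So the sum of $k$ of them, divided by $k^2$, converges to the law with Laplace transform $e^{-\sqrt{2w}}$. This is the law of $\eta^{-2}$. Since $\Gamma/M\to1$, we obtain
$$Z_n(\delta)/\sqrt M\Rightarrow\sqrt\delta\,|\eta|.$$

Between two zeros of $x$ in $(1,1+\delta]$ there is a change of slope, which comes from a zero in $(0,\delta)$. Therefore
$$0\le K-Z_n(1)\le Z_n(\delta)+1+N_n(\delta).$$
Divide by $\sqrt M$, let $n\to\infty$, and then let $\delta\to0$. This gives $K/\sqrt M\Rightarrow|\eta|$, which is the assertion about $\nu$.
\end{proof}

\section{Conclusion}

For initial functions \eqref{init} with independent uniform zeros, equation \eqref{eq} loses its zeros according to the same law as the delayed random walk \eqref{walk}. This determines the distribution of the number of short oscillations for every $a>0$ and $n\ge1$. For fixed $n$, the tail of this distribution is governed by the period $T_0$ of the stable cycle, and all $n$ unstable cycles contribute to its leading term. The exponential rate of the tail of the duration is set by the short cycle of \cite{PP} alone. As $n\to\infty$, the duration stays bounded in probability for every fixed $a$, whereas the number of short oscillations does so only for $a\ne1$.

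We have not found the law of $z^*$ in closed form. It would also be interesting to know whether the upper bound for $\PP(S>t)$ in Theorem~\ref{t3} holds with a constant independent of $n$.

\begin{thebibliography}{99}

\bibitem{KMR} Kolesov, A.Yu., Mishchenko, E.F., Rozov, N.Kh.: A modification of Hutchinson's equation. Comput. Math. Math. Phys. 50, 1990--2002 (2010)

\bibitem{PP} Preobrazhenskaia, M.M., Preobrazhenskii, I.E.: A cycle with a ``short'' period in the phenomenological model of a single neuron. arXiv:2408.16000 (2024)

\bibitem{FFS} Fridman, L., Fridman, E., Shustin, E.: Steady modes and sliding modes in relay control systems with delay. In: Sliding Mode Control in Engineering, pp. 263--293. Marcel Dekker (2002)

\bibitem{DGVW} Diekmann, O., van Gils, S.A., Verduyn Lunel, S.M., Walther, H.-O.: Delay Equations: Functional-, Complex-, and Nonlinear Analysis. Springer (1995)

\bibitem{Sh} Shustin, E.: Super-high-frequency oscillations in a discontinuous dynamic system with time delay. Israel J. Math. 90, 199--219 (1995)

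\bibitem{AB} Akian, M., Bliman, P.-A.: On super-high frequencies in discontinuous 1st-order delay-differential equations. J. Differential Equations 162, 326--358 (2000)

\bibitem{MTW} Mackey, M.C., Tyran-Kami\'nska, M., Walther, H.-O.: Response of an oscillatory differential delay equation to a single stimulus. arXiv:1510.05780 (2015)

\bibitem{LMTT} Losson, J., Mackey, M.C., Taylor, R., Tyran-Kami\'nska, M.: Density Evolution Under Delayed Dynamics: An Open Problem. Springer (2020)

\bibitem{OM} Ohira, T., Milton, J.G.: Delayed random walks. Phys. Rev. E 52, 3277--3280 (1995)

\bibitem{RP} Rogers, L.C.G., Pitman, J.W.: Markov functions. Ann. Probab. 9, 573--582 (1981)

\bibitem{KLN} Kaminsky, K.S., Luks, E.M., Nelson, P.I.: Strategy, nontransitive dominance and the exponential distribution. Austral. J. Statist. 26, 111--118 (1984)

\bibitem{Ram} Ramaswami, V.: Matrix analytic methods for stochastic fluid flows. In: Proc. 16th International Teletraffic Congress, pp. 1019--1030. Elsevier (1999)

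\bibitem{RY} Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd edn. Springer (1999)

\end{thebibliography}

\end{document}
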